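# A SHARP MODULUS OF CONTINUITY FOR GAUSSIAN MINIMAX RISK, AND THE COST OF SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Over Besov bodies, the minimax mean squared error from sampled data is known to agree asymptotically with that in Gaussian white noise. We ask how far such comparisons can be taken. For star-shaped parameter sets and squared error loss, we find exactly the largest increase in Gaussian minimax risk, over all dimensions, that a perturbation of given $\ell_2$ size can cause. The proof rests on a reparametrization of the Bayes risk curve which is a contraction from Wasserstein space to $L_2$. It follows that, over any star-shaped function class with white noise risk $R$ and $L_2$ discretization error $D$, the two minimax risks differ by at most $(12D^2R^2)^{1/3}(1+o(1))$ as $D^2/R\to0$. We construct convex subsets of any Hölder ball of exponent below $\frac12$ which show, along a sequence of sample sizes, that neither the cube root nor the constant 12 can be improved, for either sign of the difference. For a class that is not star-shaped, the ratio of the risks can diverge along a sequence on which $D^2/R\to0$.

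*Keywords:* Gaussian white noise model; minimax risk; minimum mean squared error; nonparametric regression; sampled data; Wasserstein distance

2020 Mathematics Subject Classification: Primary 62C20; 62G08. Secondary 62B10; 62G20

## 1. Introduction

Exact minimax theory for function estimation is usually developed in the white noise model

$$\mathrm dY(t)=f(t)\,\mathrm dt+\varepsilon\,\mathrm dW(t),\qquad 0\le t\le1. \tag{1}$$

In any orthonormal basis this becomes

$$y=\theta+\varepsilon z,\qquad \theta\in\Theta\subset\ell_2, \tag{2}$$

where $z$ has independent $N(0,1)$ coordinates. We identify functions with their coefficients and write $R(\Theta,\varepsilon)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathrm E\|\hat\theta-\theta\|^2$.

The theory is then applied to sampled data

$$Y_i=f(t_i)+\sigma z_i,\qquad t_i=i/N,\quad i=1,\dots,N. \tag{3}$$

Given a class $\mathcal F$ of square integrable functions, defined at every point, let $\tilde R$ be the minimax risk for squared $L_2$ error in (3). Let $R=R(\mathcal F,\varepsilon_N)$, where $\varepsilon_N=\sigma/\sqrt N$. Let $S_Nf$ be the step function equal to $f(t_i)$ on $(t_{i-1},t_i]$, and put

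$$D=\sup_{f\in\mathcal F}\|f-S_Nf\|. \tag{4}$$

How far apart can $\tilde R$ and $R$ be? If $ND^2\to0$, the two experiments are asymptotically equivalent [1], but equivalence fails for Hölder classes of exponent at most $\frac12$ [1], [2]. The minimax risks may agree all the same. Agreement was proved for Sobolev balls by Nussbaum [13], and for Besov and related bodies by Donoho and Johnstone [5]. Johnstone and Silverman [7, Theorem 2] gave a shorter route to $\tilde R\le R(1+o(1))$ using boundary coiflets. Their argument needs two facts: the discretization error is negligible in $\ell_2$, and discretization hardly inflates the norm that defines the class. For general convex and star-shaped classes, the entropy characterizations in [12] and [16] determine minimax risks only up to constant factors.

We determine what the size of the discretization error implies by itself. For every star-shaped class, and in particular every convex class, with $R$ and $D$ finite,

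$$|\tilde R-R|\le(12D^2R^2)^{1/3}+5D\sqrt R+9D^2. \tag{5}$$

One might expect the true order to be $D\sqrt R$, since that is the effect of moving the estimand by $D$. Our examples show otherwise. The first term in (5) is sharp, including its constant, even for convex subsets of the Besov bodies of [7] with $1/p<\alpha<\frac12$. Sampling can make the problem harder by this amount, and it can also make it easier by this amount.

The mechanism is as follows. In unit noise, a signal chosen from $M$ nearly orthogonal vectors of length $A$ is recovered almost perfectly if $A$ is a little above $\sqrt{2\log M}$. It can hardly be estimated at all if $A$ is a little below. A star-shaped set of risk $r$ can conceal, in addition to that risk, such components with total energy about $2br$ lying within a factor $1+b$ of their thresholds. Pushing them all below threshold takes squared distance about $\frac23b^3r$. Eliminating $b$ gives the cube root and the constant 12.

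To show that nothing worse can happen, we attach to each finitely supported prior a decreasing function that records its thresholds. This function behaves under perturbation as singular values do in Mirsky's inequality [11]. The closest earlier results known to us are the Wasserstein continuity theorems of Wu and Verdú [17] for minimum mean squared error and of Polyanskiy and Wu [15] for mutual information. Their constants depend on the signal-to-noise ratio, the moments or the dimension.

The contraction inequality is proved in Section 2. Section 3 deduces the modulus of continuity of minimax risk, and Section 4 constructs the extremal sets. Section 5 proves (5) and turns those sets into function classes.

## 2. Profiles of Bayes risk

Call a random vector *simple* if it takes finitely many values. For simple $X$, let

$$B_X(\varepsilon)=\mathrm E\|X-\mathrm E(X\mid X+\varepsilon z)\|^2,\qquad m_X(s)=B_X(s^{-1/2}).$$

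If $X$ is not constant, then $m_X$ is smooth, $m_X'<0$, and $\int_0^\infty m_X=2H(X)$, where $H$ is Shannon entropy. These facts are known (see [6]) and also follow from Steps 1 and 2 below. Hence

$$L_X(s)=\int_0^s\{m_X(u)-m_X(s)\}\,\mathrm du$$

has derivative $s|m_X'(s)|$ and increases strictly from 0 to $2H(X)$. Define the *profile* $a_X$ on $(0,\infty)$ by

$$a_X(L_X(s))=s^{-1/2},\qquad a_X(l)=0\quad\text{for } l\ge2H(X).$$

For constant $X$ set $a_X=0$. The substitution $l=L_X(s)$ gives

$$B_X(\varepsilon)=\int_0^\infty a_X(l)^2\,\mathbf 1\{a_X(l)\le\varepsilon\}\,\mathrm dl. \tag{6}$$

Thus the Bayes risk is the energy of the part of the profile that lies below the noise level.

**Theorem 1.** *For any two simple random vectors in $\ell_2$ defined on the same probability space,*

$$\int_0^\infty\{a_X(l)-a_{X'}(l)\}^2\,\mathrm dl\le\mathrm E\|X-X'\|^2.$$

*Proof.* We may work in the finite-dimensional span of the values. Let the integer $J$ label the values of $(X,X')$. There is nothing to prove if $J$ is constant. Put $e=X'-X$ and $X_t=X+te$. Until Step 4, assume that $X_t$ is a one-to-one function of $J$ for every $t\in[0,1]$.

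*Step 1.* Observe $Y_s=sX_t+W_s$, where $W$ is an independent standard Brownian motion. Given $Y_s$, which is sufficient for the path up to time $s$, set

$$m=\mathrm E\operatorname{tr}\operatorname{cov}(X_t,X_t\mid Y_s),\quad c=\mathrm E\operatorname{tr}\operatorname{cov}(e,X_t\mid Y_s),\quad q=\mathrm E\operatorname{tr}\operatorname{cov}(e,e\mid Y_s).$$

Let $F$ be twice the mutual information between $J$ and $Y_s$. All four quantities are Gaussian integrals of smooth functions with polynomially bounded derivatives. They are therefore smooth in $(s,t)$ for $s>0$, and subscripts on them will denote partial derivatives.

For a function $U$ of $J$, write $C_U=\operatorname{cov}(U,X_t\mid Y_s)$. The filtering equation [9, Chapter 8] states that $\mathrm d\,\mathrm E(U\mid Y_s)=C_U\,\mathrm d\widehat W_s$, where the innovation $\widehat W$ is a Brownian motion. By the Itô isometry, with Hilbert–Schmidt norms,

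$$-m_s=\mathrm E\|C_{X_t}\|^2>0,\qquad -c_s=\mathrm E\langle C_{X_t},C_e\rangle,\qquad -q_s=\mathrm E\|C_e\|^2.$$

Hence $c_s^2\le m_sq_s$, and

$$\int_0^\infty\frac{c_s^2}{|m_s|}\,\mathrm ds\le\int_0^\infty|q_s|\,\mathrm ds\le\mathrm E\|e\|^2. \tag{7}$$

*Step 2.* We use the derivative formula for mutual information of [6] and [14], whose proof is short. Suppose that $y=x+z$, where the function $x$ of $J$ varies smoothly with a parameter. The density $p$ of $y$ satisfies

$$\dot p=-\operatorname{div}\{p\,\mathrm E(\dot x\mid y)\},\qquad \nabla\log p=\mathrm E(x\mid y)-y.$$

After integration by parts, the derivative of the entropy of $y$, and hence of the mutual information, is

$$\mathrm E\langle\dot x,\,y-\mathrm E(x\mid y)\rangle=\mathrm E\langle\dot x,\,x-\mathrm E(x\mid y)\rangle.$$

Taking $x=\sqrt s\,X_t$ gives $F_s=m$ and $F_t=2sc$. The function $L(s,t)=L_{X_t}(s)$ equals $F-sF_s$, so

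$$L_s=-sm_s,\qquad L_t=-2s^2c_s.$$

*Step 3.* For every $t$, the range of $L(\cdot,t)$ is $(0,2H(J))$. For $l$ in this range, the equation $L(s,t)=l$ defines $s$ as a smooth function of $t$, with derivative $-2sc_s/m_s$. Consequently $\partial_ta_{X_t}(l)=s^{-1/2}c_s/m_s$. Since $\mathrm dl=s|m_s|\,\mathrm ds$, (7) yields

$$\int_0^\infty\{\partial_ta_{X_t}(l)\}^2\,\mathrm dl=\int_0^\infty\frac{c_s^2}{|m_s|}\,\mathrm ds\le\mathrm E\|e\|^2.$$

Integration over $t$ and Minkowski's inequality give the result.

*Step 4.* In general, apply the case already proved to $(X,\zeta J)$ and $(X',\zeta J)$, and let $\zeta\downarrow0$. Bayes risk is continuous in the locations of the atoms, so the functions $L$ converge pointwise. For $u>0$, the sign of $a_X(l)-u$ is the sign of $L_X(u^{-2})-l$. The profiles therefore converge pointwise too, and Fatou's lemma completes the proof. ∎

## 3. Perturbing the parameter space

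A set is *star-shaped* if it contains the segment joining each of its points to some fixed centre. Say that $\Theta'$ is *within $\delta$ of* $\Theta$ if each point of $\Theta'$ is at distance at most $\delta$ from some point of $\Theta$.

Let

$$\Psi(b)=\int_0^b\frac{2x^2}{1+x}\,\mathrm dx=b^2-2b+2\log(1+b),$$

and define a continuous increasing function $\omega$ on $(0,\infty)$ parametrically by

$$\eta=\frac{b^4}{(1-b^2)^2}+\Psi(b),\qquad\omega(\eta)=\frac1{(1-b^2)^2}+2\log(1+b),\qquad0<b<1. \tag{8}$$

As $\eta\to0$ we have $\eta\sim\frac23b^3$, so that $\omega(\eta)-1\sim(12\eta)^{1/3}$.

**Theorem 2.** *Let $\delta,r,\varepsilon>0$.*

(i) *If $\Theta$ is star-shaped, $R(\Theta,\varepsilon)\le r$ and $\Theta'$ is within $\delta$ of $\Theta$, then*

$$R(\Theta',\varepsilon)\le r\,\omega(\delta^2/r).$$

(ii) *At no $\eta>0$ can $\omega(\eta)$ be replaced by a smaller number, even if the sets are required to be compact and finite-dimensional.*

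Part (ii) is proved in Section 4.2. For part (i) we need a form of Le Cam's minimax theorem [8].

**Lemma 1.** *For any nonempty $\Theta\subset\ell_2$, $R(\Theta,\varepsilon)$ is the supremum of $B_X(\varepsilon)$ over simple $X$ with values in $\Theta$.*

*Proof.* Bayes risks never exceed the minimax risk. Conversely, let $r$ exceed the supremum. On each finite subset of $\Theta$ some estimator has risk at most $r$, since otherwise a separating hyperplane would give a prior with Bayes risk at least $r$.

Fix $\theta_0\in\Theta$. The estimators with risk at most $r$ at both $\theta_0$ and $\theta$ form a bounded convex subset of $L_2(P_{\theta_0};\ell_2)$. This subset is closed, by Fatou's lemma and the equivalence of $P_\theta$ and $P_{\theta_0}$, and so it is weakly compact. As $\theta$ varies these sets have the finite intersection property, and hence a common member. ∎

*Proof of Theorem 2(i).* Rescale so that $\varepsilon=1$, and translate the centre to 0. For $u\ge1$ we have $\Theta\subset u\Theta$, whence $R(\Theta,u)\le u^2R(\Theta,1)$. Given a simple $X'$ in $\Theta'$, choose a function $X$ of $X'$, with values in $\Theta$, such that $\|X-X'\|\le\delta$. Then

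$$B_X(u)\le r\max(1,u^2),\qquad u>0. \tag{9}$$

Fix any $b\in(0,1)$, and define the nonincreasing function

$$\Gamma(a)=\begin{cases}(1-b^2)^{-1},&0\le a\le1,\\ a^{-2}\{1-(a-1)^2/b^2\}_+,&a>1.\end{cases}$$

For all $a,a'\ge0$,

$$a'^2\,\mathbf 1\{a'\le1\}\le a^2\Gamma(a)+(a-a')^2/b^2.$$

For $a\le1$ this is the Cauchy–Schwarz inequality. For $a>1\ge a'$ the right side is at least 1.

Substitute the two profiles and integrate. By (6) and Theorem 1,

$$B_{X'}(1)\le\int\Gamma\,\mathrm dB_X+\delta^2/b^2.$$

Since $\Gamma$ is nonincreasing, integration by parts and (9) bound the integral by $r\Gamma(1)+r\int_1^{1+b}2u\Gamma(u)\,\mathrm du$. Lemma 1 now gives

$$R(\Theta',1)\le r\left\{\frac1{1-b^2}+2\int_0^b\frac{1-x^2/b^2}{1+x}\,\mathrm dx\right\}+\frac{\delta^2}{b^2}. \tag{10}$$

The second term in braces equals $2\log(1+b)-\Psi(b)/b^2$. If $b$ corresponds to $\eta=\delta^2/r$ in (8), the right side of (10) is therefore $r\omega(\eta)$. ∎

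**Remark 1.** The second term in braces in (10) is at most $4b/3$. Taking $b=\frac12$ gives

$$R(\Theta',\varepsilon)\le2r+4\delta^2. \tag{11}$$

If $\eta=\delta^2/r\le\frac1{12}$, we may instead take $b=(3\eta/2)^{1/3}\le\frac12$, for which $(1-b^2)^{-1}\le1+2\sqrt\eta$. The two choices together show that, for all $\delta$ and $r$,

$$R(\Theta',\varepsilon)\le r+(12\delta^2r^2)^{1/3}+2\delta\sqrt r+4\delta^2. \tag{12}$$

## 4. Extremal parameter spaces

Throughout this section the noise level is 1. It is well known that the Bayes risk of a random code jumps at a threshold, and that layered codes produce several jumps; see Merhav, Guo and Shamai [10]. We need a quantitative version that also covers mixtures of codewords.

### 4.1. Codes near their thresholds

For $M=2^k$ and $n\ge1$, put

$$\lambda=\sqrt{2\log M},\qquad\rho=\sqrt{2n^{-1}\log(4nM)}.$$

A linear map $G:\mathbb F_2^k\to\mathbb F_2^n$ gives $M$ unit vectors $v_j=n^{-1/2}(-1)^{Gj}$ in $\mathbb R^n$. Call this code *good* if

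$$\sum_{j\ne i}\exp(u\langle v_i,v_j\rangle)\le4nM\exp(u^2/2n)\quad\text{for all } i\text{ and all real }u. \tag{13}$$

Taking $u=\pm n\rho$ then shows that $|\langle v_i,v_j\rangle|\le\rho$ for $i\ne j$.

A uniformly random $G$ is good with probability greater than $\frac12$. Indeed, let $n_w$ count the nonzero $j$ for which $Gj$ has weight $w$. The sum $\sum_{w=0}^nn_w/\{M\binom nw2^{-n}\}$ has mean less than $2n$. Whenever it is at most $4n$, the left side of (13) is at most $4nM\cosh^n(u/n)$, which suffices.

**Lemma 2.** *Consider a good code and $h\in(0,1)$ such that*

$$\rho\le\tfrac18,\qquad4\lambda^2\le hn,\qquad200n\lambda^2\mathrm e^{-h^2\lambda^2/2}\le1. \tag{14}$$

(i) *If $J$ is uniform and $0\le A\le(1-h)\lambda$, then $B_{Av_J}(1)\ge(1-\rho)A^2-1$.*

(ii) *There is an estimator $\hat\mu$, with $\|\hat\mu\|\le2\lambda$, having the following property. Let $\mu=tv_i+\sum_{j\ne i}q_jv_j$ and $Q=\sum_{j\ne i}|q_j|$. If $|t|+Q\le2\lambda$, $Q\le\lambda/4$ and $\rho Q\le h\lambda$, then*

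$$\mathrm E\|\hat\mu-\mu\|^2\le\|\mu\|^2\,\mathbf 1\{|t|<(1+4h)\lambda\}+Q^2+2.$$

*Proof.* (i) Draw $J'$ from the posterior distribution. The Bayes risk is

$$A^2(1-\mathrm E\langle v_J,v_{J'}\rangle)\ge A^2\{1-\rho-\mathrm P(J'=J)\}.$$

The log likelihood ratio of the true signal against pure noise is $A^2/2+AZ$, with $Z$ standard normal. It is at most $(1-h^2)\lambda^2/2$ unless $Z>h\lambda$. Under pure noise, any rule guesses $J$ with probability $1/M=\mathrm e^{-\lambda^2/2}$. Changing measure gives $\mathrm P(J'=J)\le2\mathrm e^{-h^2\lambda^2/2}$, and (14) finishes the proof.

(ii) Say that $j$ *crosses* if $|\langle y,v_j\rangle|>(1+2h)\lambda$. If exactly one $j$ crosses, let $\hat\mu$ be the projection of $y$ on the segment $[-2\lambda v_j,2\lambda v_j]$. Otherwise let $\hat\mu=0$.

The probability that some $j\ne i$ crosses is at most

$$\mathrm e^{-\lambda^2/2-2h\lambda^2}\sum_\pm\sum_{j\ne i}\exp(\pm\lambda\langle\mu,v_j\rangle).$$

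This expression is convex in $(q_j)$, so in bounding it we may assume that $\mu=tv_i\pm Qv_l$ for some $l\ne i$. The term $j=l$ is at most $\exp(2\rho\lambda^2+\lambda^2/4)\le M$. By (13), the other terms sum to at most

$$4nM\exp(h\lambda^2+2\lambda^4/n)\le4nM\mathrm e^{3h\lambda^2/2}.$$

The probability is thus at most $10n\mathrm e^{-h\lambda^2/2}$, and the loss never exceeds $16\lambda^2$.

Suppose that no $j\ne i$ crosses. If $i$ crosses, the loss is at most $\langle z,v_i\rangle^2+Q^2$. If it does not, the loss is $\|\mu\|^2\le4\lambda^2$. When $|t|\ge(1+4h)\lambda$ we have $|\langle\mu,v_i\rangle|\ge(1+3h)\lambda$, so $i$ fails to cross with probability at most $\mathrm e^{-h^2\lambda^2/2}$. By (14), the exponentially small terms contribute at most 1 in all. ∎

### 4.2. Star-shaped sets

*Proof of Theorem 2(ii).* Fix $b,h\in(0,1)$ and an integer $K$. Let $\lambda\to\infty$ and take good codes with $n=\lceil\lambda^4\rceil$, so that $\rho\to0$ and (14) eventually holds. Put

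$$u_k=(1+b)^{k/K},\qquad r=\lambda^2/(1-u_1^{-2}).$$

Then $r+\lambda^2\sum_{k=1}^lu_k^2=ru_l^2$ for $0\le l\le K$. In $\mathbb R^{(K+1)n}$ define

$$\begin{aligned}\Theta&=\{t(x_0,\ u_1\lambda v_{j_1},\dots,u_K\lambda v_{j_K})\},\\ \Theta'&=\{((1-b^2)^{-1}x_0,\ (1-h)\lambda v_{j_1},\dots,(1-h)\lambda v_{j_K})\},\end{aligned}$$

where $0\le t\le1$, $\|x_0\|^2\le r$, and the indices are arbitrary.

On $\Theta$, estimate the first block by zero and the others by Lemma 2(ii). Let $l$ be the largest index in $\{0,\dots,K\}$ with $tu_l<1+4h$. The risk is at most $t^2ru_l^2+2K$, so

$$R(\Theta,1)\le(1+4h)^2r+2K.$$

The set $\Theta'$ is within $\delta$ of $\Theta$, where

$$\delta^2=\frac{rb^4}{(1-b^2)^2}+\lambda^2\sum_{k=1}^K(u_k-1+h)^2.$$

On $\Theta'$ use a prior with independent blocks. Take the $j_k$ uniform, and take $x_0/\sqrt r$ uniform on a second good code whose threshold is a sufficiently large constant multiple of $\lambda$. By Lemma 2(i),

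$$R(\Theta',1)\ge(1-o(1))\left\{\frac r{(1-b^2)^2}+K(1-h)^2\lambda^2\right\}.$$

Divide the last three displays by $r$. Let $\lambda\to\infty$, then $h\to0$, then $K\to\infty$. Since $K\lambda^2/r\to2\log(1+b)$, their right sides tend to 1, $\eta$ and $\omega(\eta)$, with $\eta$ given by (8). As $b$ is arbitrary and $\omega$ is continuous, the assertion follows. ∎

### 4.3. Convex sets

In a convex set, a code can be pushed below its threshold by mixing codewords. We make this unprofitable by attaching to each word a *tag*, which carries almost all the risk and which shrinks under mixing. The tag must reveal almost nothing about the codewords. For this we borrow the coset construction of Wyner's wire-tap channel [18].

Fix $\nu\in\{1,2\}$, an integer $K\ge1$, $0<\tau\le\frac1{10}$ and $\frac23<\beta<1$. Let $n\to\infty$ and take good codes $(v_j)$ with $\lambda^2\asymp n^\beta$. Set

$$r=n\tau^2,\qquad g=\frac{\nu\lambda^2}{2(1-5\tau)r},\qquad h=\frac g4,\qquad A_k=\{1+(k+1)g\}\lambda.$$

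Then $\rho\to0$, $h\to0$, $hn\ge\lambda^2/(8\tau^2)$ and $h^2\lambda^2\asymp n^{3\beta-2}$. Hence (14) holds for large $n$.

A *word* is $w=(j_0,j_1,\dots,j_K)$, where $j_0\in\mathbb F_2^{\lceil3r\rceil}$ and each other entry indexes the code $(v_j)$. A linear map $\bar G$ from words to $\mathbb F_2^n$, chosen below, gives tags $\bar v_w=n^{-1/2}(-1)^{\bar Gw}$. Define

$$\begin{aligned}x_w&=(\sqrt r\,\bar v_w,\ A_1v_{j_1},\dots,A_Kv_{j_K}),\\ x'_w&=(\sqrt r\,\bar v_w,\ (1-h)\lambda v_{j_1},\dots,(1-h)\lambda v_{j_K}).\end{aligned}$$

Let $p$ range over arrays with $\sum|p_w|\le1$, requiring also $p_w\ge0$ if $\nu=1$. Let $\Theta$ and $\Theta'$ consist of the points $x(p)=\sum p_wx_w$ and $x'(p)=\sum p_wx'_w$ respectively. Both sets are convex and contain 0, and both are symmetric if $\nu=2$. For large $n$ all their coordinates lie in $[-1,1]$.

Put $\delta^2=\frac13(K+3)^3g^2\lambda^2$. Since $A_k-(1-h)\lambda\le(k+2)g\lambda$,

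$$\|x(p)-x'(p)\|\le\delta,\qquad\|x(p)-x'(p)\|_\infty^2\le\frac{3\delta^2}{(K+1)n}. \tag{15}$$

The definition of $g$ gives

$$K\lambda^2=\kappa\left(\frac{12\delta^2r^2}{\nu^2}\right)^{1/3},\qquad\kappa=\frac K{K+3}(1-5\tau)^{2/3}. \tag{16}$$

Finally, let $r_0$ be the Bayes risk of the uniform prior on $\{-\tau,\tau\}^n$.

**Proposition 1.** *We have $(1-5\tau^2)r\le r_0\le r$, and $\bar G$ can be chosen so that*

$$R(\Theta,1)\le r_0+o(\lambda^2),\qquad R(\Theta',1)\ge r_0+K\lambda^2-o(\lambda^2).$$

*Proof. Step 1.* We choose the tags. Fix $(j_1,\dots,j_K)$, and let $j_0$ be uniform on its $M_0\ge\mathrm e^{2r}$ values. Let $y_0$ be the observed tag block, and let $\varsigma_i$ be the sign of the $i$th coordinate of the true tag. Compare the law of $(\varsigma_i,y_0)$ with its law under the uniform prior on $\{-\tau,\tau\}^n$. The density ratio is

$$M_0^{-1}\sum_{j_0}(1+\varsigma_ic_i)\prod_{l\ne i}\{1+c_l\tanh(\tau y_{0l})\},\qquad c=(-1)^{\bar Gw}.$$

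By linearity of $\bar G$, the chi-squared divergence $\Delta_i$ satisfies

$$1+\Delta_i=M_0^{-1}\sum_{j_0}(1+c_i)\prod_{l\ne i}(1+\vartheta c_l),\qquad c=(-1)^{\bar G(j_0,0,\dots,0)},$$

where $\vartheta=\mathrm E\tanh^2(\tau^2+\tau Z)\le\tau^2(1+\tau^2)$. In particular, $\Delta_i$ does not depend on $(j_1,\dots,j_K)$.

For uniformly random $\bar G$, each summand with $j_0\ne0$ has mean 1. Thus $\mathrm E\Delta_i\le2(1+\vartheta)^n/M_0\le2\mathrm e^{-r/2}$. We may therefore fix a good $\bar G$ for which $\sum_i\Delta_i\le4n\mathrm e^{-r/2}$. The value of $\rho^2$ for this code tends to $6\tau^2\log2$, so for large $n$

$$|\langle\bar v_w,\bar v_{w'}\rangle|\le3\tau,\qquad w\ne w'. \tag{17}$$

*Step 2.* Put the uniform prior on the points $x'_w$. By Step 1, an error of $O(\sqrt n\,\mathrm e^{-r/4})$ in total variation allows us to treat $(\varsigma_i,y_0)$ as coming from the uniform prior on the cube, independently of the other blocks and their observations.

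Under this modified law, any estimator has risk at least $r_0/n$ for the $i$th tag coordinate. By Lemma 2(i), it has risk at least $(1-o(1))\lambda^2$ for each of the other $K$ blocks. The posterior mean has loss $O(n)$, so changing the law costs $o(1)$, even after summing over coordinates. This proves the lower bound.

*Step 3.* Estimate each tag coordinate by the two-point Bayes rule $\phi(y)=\tau\tanh(\tau y)$, familiar from [3]. Its risk

$$\Lambda(\mu)=\mu^2-2\mu\,\mathrm E\phi(\mu+Z)+\mathrm E\phi(\mu+Z)^2$$

is even, and $r_0=n\Lambda(\tau)\le r$. The bounds $|\phi|\le\tau$, $|\phi'|\le\tau^2$ and $|\phi''|\le\tau^3$ give $\Lambda''\ge2-10\tau^2$ on $[-\tau,\tau]$. On that interval, therefore,

$$\Lambda(\mu)\le\Lambda(\tau)-(1-5\tau^2)(\tau^2-\mu^2).$$

Setting $\mu=0$ shows that $r_0\ge(1-5\tau^2)r$.

Now consider $x(p)$, and put $s=1-\max|p_w|$. Then $\sum p_w^2\le\min\{1-s,\ (1-s)^2+s^2\}$. By (17), the tag block of $x(p)$ has squared norm at most $r-(1-3\tau)r(1-\sum p_w^2)$. The risk on this block is consequently at most

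$$r_0-(1-4\tau)\,r\max\{s,\ 2s(1-s)\}. \tag{18}$$

*Step 4.* Estimate the other blocks by Lemma 2(ii). Their total loss is at most $16K\lambda^2$. If $s>32K\lambda^2/r$, the saving in (18) covers this.

Otherwise $s=O(h)$. Block $k$ then has the form in Lemma 2(ii), with

$$|t|\ge(1-\nu s)A_k,\qquad Q\le sA_k,\qquad|t|+Q\le A_k.$$

The conditions on $Q$ hold for large $n$, because $\rho\to0$ and $h\to0$. The inequality $|t|<(1+4h)\lambda=(1+g)\lambda$ requires $kg<\nu s\{1+(K+1)g\}$. It can thus hold for at most $(1+o(1))\nu s/g$ blocks, whose total energy is at most

$$(1+o(1))\frac{\nu s\lambda^2}g=(1+o(1))\,2(1-5\tau)rs.$$

For large $n$ this is again covered by the saving in (18), uniformly in $p$. The remaining terms $Q^2+2$ are $o(\lambda^2)$. ∎

## 5. Discrete versus continuous estimation error

### 5.1. The general bound

**Theorem 3.** *Inequality (5) holds for every $N$ and every star-shaped class $\mathcal F$ for which $R$ and $D$ are finite. In particular, $\tilde R/R\to1$ whenever $D^2/R\to0$.*

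*Proof.* Put $R'=R(S_N\mathcal F,\varepsilon_N)$. Observing (3) is equivalent to observing $S_Nf$ in white noise. Replacing the estimand $S_Nf$ by $f$ and applying Minkowski's inequality gives

$$|\sqrt{\tilde R}-\sqrt{R'}|\le D. \tag{19}$$

The sets $\mathcal F$ and $S_N\mathcal F$ are star-shaped, and each is within $D$ of the other. Apply (12), starting from whichever has the smaller risk, to get

$$|R'-R|\le(12D^2R^2)^{1/3}+2D\sqrt R+4D^2.$$

By (19) and (11), $|\tilde R-R'|\le2D\sqrt{R'}+D^2\le3D\sqrt R+5D^2$. Adding the two bounds proves (5). ∎

**Remark 2.** The proof is unchanged if $S_Nf=N^{-1/2}\sum f(t_i)\varphi_i$ for any orthonormal system $(\varphi_i)$ and any fixed design, in any dimension.

**Remark 3.** Consider the Besov body of [7], defined by $\|\theta_j\|_p\le C2^{-j(\alpha+1/2-1/p)}$ with $\alpha>1/p$. Suppose only that the boundary-adapted wavelets are compactly supported and $C^1$. With $\alpha'=\alpha-(1/p-\frac12)_+$, we have $\|\theta_j\|_2=O(2^{-j\alpha'})$.

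Let $e_j$ be the level $j$ component of $f$. For $2^j\le N$,

$$\|e_j-S_Ne_j\|\le N^{-1}\|e_j'\|=O(N^{-1}2^{j(1-\alpha')}).$$

For $2^j>N$, only $O(N)$ wavelets meet the design, each in boundedly many points. Hölder's inequality then gives $\|S_Ne_j\|=O(N^{-\alpha'}(N2^{-j})^{\alpha-1/p})$. Summing over $j$ yields $D=O(N^{-\alpha'}+N^{-1}\log N)$.

Since $R\asymp N^{-2\alpha/(2\alpha+1)}$ (see [4] and [7, (26)]), we have $D^2=o(R)$. Theorem 3 thus contains the conclusion of [7, Theorem 2] and its converse, with a rate and with no moment condition on the scaling function. For a total variation ball of radius $C$, we have $D^2\le C^2/N$ and $R\asymp N^{-2/3}$, so $\tilde R/R=1+O(N^{-1/9})$.

### 5.2. Classes that attain the bound

Let $\mathcal H^\alpha(C)$ consist of the functions on $[0,1]$ with $|f|\le C$ and $|f(s)-f(t)|\le C|s-t|^\alpha$.

**Theorem 4.** *Let $0<\alpha<\frac12$ and $C,\sigma>0$.*

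(i) *For each $c\in(0,12)$ there are a compact convex class $\mathcal F\subset\mathcal H^\alpha(C)$ and powers of two $N_i\to\infty$ such that, at $N=N_i$ for all large $i$,*

$$R\asymp N^{-2\alpha/(2\alpha+1)},\qquad D\asymp N^{-\alpha},\qquad(-1)^i(\tilde R-R)\ge(cD^2R^2)^{1/3}.$$

*If $c<3$, then $\mathcal F$ can also be taken symmetric about 0.*

(ii) *There are a countable compact class $\mathcal F\subset\mathcal H^\alpha(C)$ and powers of two $N_i\to\infty$ along which $D^2/R\to0$ but $\tilde R/R\to\infty$.*

*Proof. Step 1.* We first construct a function that is close to one vector in $L_2$ but has the samples of another. Placing a perturbation at the scale of the design is the usual device for proving nonequivalence, as in [2].

Write $\varepsilon=\varepsilon_N$. Let $d$ be the largest power of two not exceeding $c_1N^{1/(2\alpha+1)}$, where $c_1>0$ will be small. For large dyadic $N$, the ratio $N/d$ is an integer and is at least 4. Define

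$$\xi_k(t)=\sqrt{2d}\,\sin(2\pi dt)\,\mathbf 1\{(k-1)/d<t\le k/d\},\qquad Tx=\varepsilon\sum_{k=1}^dx_k\xi_k.$$

Each of the systems $(\xi_k)$ and $(S_N\xi_k)$ is orthonormal. Both are orthogonal to all functions that are constant on the $d$ cells.

For $0<\gamma\le\frac12$, let $\chi(t)=\{1-\operatorname{dist}(Nt,\mathbb Z)/\gamma\}_+$. This function has period $1/N$ and mean $\gamma$, and equals 1 on the design. On its cell, $\xi_k^2=d(1-\cos4\pi dt)$, so $\int\chi\xi_k^2=\gamma$. Put

$$f_{x,x'}=Tx+\chi\,T(x'-x).$$

If $\|x-x'\|\le\delta$, then

$$S_Nf_{x,x'}=S_NTx',\qquad\|f_{x,x'}-Tx\|\le\sqrt\gamma\,\varepsilon\delta,\qquad\|f_{x,x'}-Tx'\|\le\varepsilon\delta. \tag{20}$$

*Step 2.* Use the sets of Section 4.3, with $K+1$ a power of two and

$$n=\frac d{K+1},\qquad\beta=1-\frac{4\alpha^2}3,\qquad\lambda^2\sim c_2n^\beta.$$

The requirement $\beta>\frac23$ is exactly the hypothesis $\alpha<\frac12$. We have

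$$\varepsilon^2r\asymp N^{-2\alpha/(2\alpha+1)},\qquad\varepsilon\delta\asymp N^{-\alpha},\qquad\delta\sqrt r+\delta^2=o(\lambda^2). \tag{21}$$

Let $\mathcal G_N^+$ consist of the functions $f_{x(p),x'(p)}$, and $\mathcal G_N^-$ of the functions $f_{x'(p),x(p)}$. These sets are compact, convex and finite-dimensional, and they contain 0.

A function bounded by $A$ with Lipschitz constant $AL$ has Hölder constant at most $2AL^\alpha$. For $Tx$ with $\|x\|_\infty\le1$, we may take $A=\varepsilon\sqrt{2d}$ and $L=2\pi d$. The Hölder constant is then at most $C/2$ if $c_1$ is small. For $\chi T(x'-x)$, (15) allows $A=\sqrt6\,\varepsilon\delta$ and $L=N/\gamma+2\pi d$. The Hölder constant is at most $C/2$ if $c_2$ is then chosen small. Thus $\mathcal G_N^\pm\subset\mathcal H^\alpha(C)$ for large $N$, and their members tend uniformly to zero.

The first Lipschitz bound also gives, for $\|x\|_\infty\le1$,

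$$\|Tx-S_NTx\|=O(\varepsilon d^{3/2}/N)=O(N^{-3\alpha/(2\alpha+1)})=o(\varepsilon\delta). \tag{22}$$

*Step 3.* Let $\mathcal G_i$ be $\mathcal G_{N_i}^+$ for even $i$ and $\mathcal G_{N_i}^-$ for odd $i$. Let $\mathcal F$ be the uniformly closed convex hull of their union. It is a compact subset of $\mathcal H^\alpha(C)$, and it is symmetric if $\nu=2$.

Choose the $N_i$ to grow so fast that two conditions hold at $N=N_i$. First, the convex hull $E$ of the earlier sets spans a space of dimension at most $\log N$, and its members have Lipschitz constant at most $\log N$. Second, all members of later sets are bounded by $N^{-2}$.

Every member of $\mathcal F$ is then $f_0+f_1+f_2$, with $f_0\in\mathcal G_i$, $f_1\in E$ and $\|f_2\|_\infty\le N^{-2}$. By (20) and (22),

$$D\le(1+o(1))\varepsilon\delta. \tag{23}$$

Averaging $f_1$ over the $d$ cells changes it uniformly by at most $d^{-1}\log N=o(\varepsilon\delta)$. The averaged functions span a space $V$ of dimension at most $\log N$. This space is fixed by $S_N$ and is orthogonal to the ranges of $T$ and $S_NT$. Taking an orthogonal sum with $V$ increases a minimax risk by at most $\varepsilon^2\log N=o(\varepsilon^2\lambda^2)$.

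*Step 4.* Proposition 1 and (12) show that $R(\Theta,1)\sim R(\Theta',1)\sim r_0$. Suppose that $i$ is even. By (20), $\mathcal F$ is within $(\sqrt\gamma+o(1))\varepsilon\delta$ of $T\Theta\oplus V$, while $T\Theta$ is within $\sqrt\gamma\,\varepsilon\delta$ of $\mathcal F$. Two applications of (12), with (16) and (21), give

$$R=\varepsilon^2\{R(\Theta,1)+O(\gamma^{1/3}\lambda^2)+o(\lambda^2)\},$$

where the implied constant depends only on $K$ and $\tau$.

Likewise, $S_N\mathcal F$ contains $S_NT\Theta'$ and is within $o(\varepsilon\delta)$ of $S_NT\Theta'\oplus V$. By (12), (19) and (21),

$$\tilde R=\varepsilon^2\{R(\Theta',1)+o(\lambda^2)\}.$$

For odd $i$ the same relations hold with $\Theta$ and $\Theta'$ interchanged. In both cases $R\sim\varepsilon^2r_0\le\varepsilon^2r$, and Proposition 1 gives

$$(-1)^i(\tilde R-R)\ge\{1-O(\gamma^{1/3})-o(1)\}\,\varepsilon^2K\lambda^2. \tag{24}$$

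By (16) and (23),

$$\varepsilon^2K\lambda^2\ge(1-o(1))\,\kappa\,(12D^2R^2/\nu^2)^{1/3}.$$

Choose $K$ large and $\tau$ small, so that $\kappa$ is near 1, and then choose $\gamma$ small. This gives any $c<12$ when $\nu=1$, and any $c<3$ when $\nu=2$. Finally, (24) and (5) force $D$ to be at least a constant multiple of $\varepsilon\delta$. Hence $D\asymp N^{-\alpha}$, and part (i) is proved.

*Step 5.* For part (ii), take $n=d$, $\gamma=\frac12$, $\lambda^2\sim c_2n^\beta$ and $h=4\lambda^2/n$, with a good code $(v_j)$. Then $h\to0$, (14) holds for large $N$, and $\varepsilon h\lambda\asymp N^{-\alpha}$. Let $\mathcal G_N$ be the finite set of functions

$$T(\sqrt h\,\lambda v_j)\qquad\text{and}\qquad f_{x,x'}\quad\text{with } x=(1+9h)\lambda v_j,\ \ x'=(1-h)\lambda v_j.$$

As in Step 2, these lie in $\mathcal H^\alpha(C)$ when $c_1$ and $c_2$ are small. Let $\mathcal F=\{0\}\cup\bigcup_i\mathcal G_{N_i}$, which is compact. The Hölder condition gives $D^2=O(\varepsilon^2h^2\lambda^2)$. Apply Lemma 2(i) to the first family in white noise, and to the second family in the sampled model using (19). This gives

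$$R\ge(1-o(1))\varepsilon^2h\lambda^2,\qquad\tilde R\ge(1-o(1))\varepsilon^2\lambda^2.$$

It remains to show that $R=O(\varepsilon^2h\lambda^2)$. The projection of $f_{x,x'}$ on the range of $T$ is $T((1+4h)\lambda v_j)$, and the remainder has norm at most $10\varepsilon h\lambda$. Apply the estimator of Lemma 2(ii) to the coefficients $\varepsilon^{-1}\int\xi_k\,\mathrm dY$, and map the result back by $T$. Its risk on $\mathcal G_N\cup\{0\}$ is $O(\varepsilon^2h\lambda^2)$.

Let the $N_i$ grow fast enough that members of later sets are bounded by $N^{-2}$. Their laws are then within $O(N^{-3/2})$ of pure noise in total variation, so the same risk bound applies to them.

The earlier sets form a finite set $E$ of nonzero functions, fixed before $N_i$ is chosen. If $N_i$ is large enough, then with error probability at most $1/N$, maximum likelihood over $E\cup\{0\}$ returns $f$ when $f\in E$ and returns 0 when $f\in\mathcal F\setminus E$. Use this answer if it is nonzero, and the preceding estimator otherwise. All losses are bounded, so $R=O(\varepsilon^2h\lambda^2)$. Thus $D^2/R$ and $R/\tilde R$ are both $O(h)$. ∎

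**Remark 4.** If $1/p<\alpha<\frac12$, the Besov body of Remark 3 contains a ball $\mathcal H^\alpha(C')$, because the wavelets have mean zero. By Theorems 3 and 4, every star-shaped subset of this body satisfies

$$|\tilde R-R|=O\left(N^{-2\alpha/(2\alpha+1)}\,N^{-4\alpha^2/(6\alpha+3)}\right),$$

and some symmetric convex subset attains this order along a subsequence. We make no claim that the full body attains it. For symmetric convex classes, the best constant in place of 12 in the leading term of (5) lies between 3 and 12, and we have not determined it.

## References

[1] Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24,** 2384–2398.

[2] Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26,** 279–287.

[3] Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.* **9,** 870–878.

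[4] Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26,** 879–921.

[5] Donoho, D. L. and Johnstone, I. M. (1999). Asymptotic minimaxity of wavelet estimators with sampled data. *Statistica Sinica* **9,** 1–32.

[6] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* **51,** 1261–1282.

[7] Johnstone, I. M. and Silverman, B. W. (2004). Boundary coiflets for wavelet shrinkage in function estimation. *J. Appl. Prob.* **41A,** 81–98.

[8] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

[9] Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*, 2nd edn. Springer, Berlin.

[10] Merhav, N., Guo, D. and Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. *IEEE Trans. Inf. Theory* **56,** 1400–1416.

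[11] Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* **11,** 50–59.

[12] Neykov, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

[13] Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* **13,** 984–997.

[14] Palomar, D. P. and Verdú, S. (2006). Gradient of mutual information in linear vector Gaussian channels. *IEEE Trans. Inf. Theory* **52,** 141–154.

[15] Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory* **62,** 3992–4002.

[16] Prasadan, A. and Neykov, M. (2024). Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968.

[17] Wu, Y. and Verdú, S. (2012). Functional properties of minimum mean-square error and mutual information. *IEEE Trans. Inf. Theory* **58,** 1289–1301.

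[18] Wyner, A. D. (1975). The wire-tap channel. *Bell System Tech. J.* **54,** 1355–1387.
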